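# Adaptivity Gaps for Circles of Trust in Online Social Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Maximum Circle of Trust problem, a user shares a message with as many friends as possible while keeping the probability that it reaches each unwanted target within δ hops below a threshold. The circle is fixed before the message starts to spread. We ask how much the user gains by enlarging it in rounds and watching the spread in between.

We compare the expected audience of the best such policy with that of the best single post to a random circle. Both must meet the same thresholds, all at least τ, with probabilities taken over the network and the user's own coins. Suppose that users relay only copies that have travelled fewer hops than any copy they received before, and that all relay attempts are independent. For every finite δ ≥ 2, we prove that the worst-case ratio over all networks and thresholds is exactly δ. The upper bound holds for any number of targets, and one target and two rounds suffice to approach it.

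The answer depends on what the network remembers. If rounds spread independently, the worst-case ratio is exactly 2 − τ. If each link repeats its first outcome, it is exactly 1/τ for every finite δ ≥ 3. In that last model, removing the hop limit gives a ratio of at most (2 + ln n)(1 + ln(1/τ)) for n friends, against a worst-case lower bound of 1 + ln(1/τ). Finally, a near-optimal random circle can be computed with high probability in time polynomial in the input size, the inverse error and 1/τ.

**Categories and Subject Descriptors:** G.2.2 [Graph Theory]: Network problems; G.3 [Probability and Statistics]: Stochastic processes

**General Terms:** Algorithms, Theory

**Keywords:** Circle of Trust, Information Leakage, Adaptivity Gap, Independent Cascade

## 1. INTRODUCTION

A message posted on an Online Social Network (OSN) can be retold by anyone who reads it, so choosing an audience also means accepting a risk. Shen, Syu, Nguyen and Thai [14] formalized this choice as the *Maximum Circle of Trust* (MCT) problem. They gave approximation schemes for two hops and a bounded number of targets, and a #P-hardness result and a heuristic for more hops. In their problem the audience is chosen once.

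Consider how a careful person would act instead. Bob has accepted a new job and does not want his manager Chuck to hear of it yet. He tells a few friends and waits. He then learns that the news has reached his colleague Alice, who did not pass it on. Several other friends were risky only because they talk to Alice, and Bob can now tell them too. How many more friends can Bob inform in this way, at the same overall risk?

To isolate the value of watching, we let the one-shot poster randomize as well. We call a single post to a random circle a *lottery*. The *adaptivity gap* is the worst-case ratio between the best multi-round policy and the best lottery.

Once there are several rounds, we must say what carries over between them. We consider three rules, which agree on a single round. Under *no memory*, each round spreads independently. Under *hop memory*, a user ignores a copy unless it has travelled fewer hops than all of her earlier copies, and all attempts are independent. Under *link memory*, in addition, each link repeats its first outcome instead of being tried afresh.

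For thresholds at least τ, our contributions are the following.

- **Under hop memory, feedback is worth a factor of δ.** For 2 ≤ δ < ∞ the gap lies between $1+(\delta-1)(1-\tau^{1/(\delta-1)})$ and $(1-(1-\tau)^\delta)/\tau$. The bounds coincide for δ = 2, and for each δ both tend to δ as τ → 0.
- **The other two rules have exact gaps at every τ and every finite δ ≥ 2.** With no memory the gap is 2 − τ. With link memory it is 2 − τ for δ = 2 and jumps to 1/τ, the largest possible value, for δ ≥ 3.
- **Without a hop limit, the gap is polylogarithmic.** Under link memory, δ = ∞ is the usual independent cascade with full feedback. The ratio on n friends is then at most $(2+\ln n)(1+\ln(1/\tau))$, and the worst case over all n is at least $1+\ln(1/\tau)$. We do not know whether the factor ln n is needed.
- **Lotteries can be optimized** for any δ and any number of targets, by a randomized algorithm whose running time is polynomial in the input size, 1/ε and 1/τ. Under hop memory with finite δ it obtains a (1 − ε)/δ fraction of the adaptive optimum.

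Section 2 defines the model. Section 3 treats a finite hop limit. Section 4 gives the bound that is independent of δ, and the algorithm. Section 5 discusses related work, and Section 6 concludes.

## 2. MODEL AND PROBLEM DEFINITION

### 2.1 Propagation in Rounds

The network is a directed graph $G=(V,E)$ with a source $s$ and unwanted targets $T=\{t_1,\dots,t_k\}$. Let $F=N(s)\setminus T$ be the set of friends and $n=|F|\ge1$. We delete all links into $s$ and all links from $s$ to $T$. As in [14], a link $(s,v)$ succeeds with the sharing probability $a_v$, and any other link $(u,v)$ succeeds with the mention probability $p_{uv}$. The hop limit is $\delta\in\{2,3,\dots\}\cup\{\infty\}$.

A *sample* ω is a random subgraph that contains each link independently with its success probability. A *circle* $C\subseteq F$ has size $a(C)=\sum_{v\in C}a_v$. Its leakage to a target $t$ is

$$L_t(C)=\Pr[\omega\text{ contains a path } s,z_1,\dots,z_m=t\text{ with } z_1\in C,\ m\le\delta].$$

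Each user $v\ne s$ carries a *label* $\ell(v)$, the least hop count among the copies she remembers. Initially all labels are ∞. In round $i$, the source chooses a nonempty set $A_i$ of friends not chosen before. The round then proceeds in steps $h=0,1,\dots$ with $h<\delta$, starting from $S_{i,0}=\{s\}$.

1. At step 0, the source tries its links to $A_i$. At step $h\ge1$, every user in $S_{i,h}$ tries all of her out-links.
2. A successful try at step $h$ delivers a copy with hop count $h+1$.
3. The recipients whose label exceeds $h+1$ form $S_{i,h+1}$, and their labels become $h+1$.

The round ends when this set is empty or the hop limit is met. A user belongs to at most one set $S_{i,h}$ per round. A user is *reached* once she has received a copy. The three memory rules are:

| Rule | Labels between rounds | Outcome of a try |
|---|---|---|
| No memory | reset to ∞ | new independent coin |
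| Hop memory | kept | new independent coin |
| Link memory | kept | one coin per link, tossed at its first try |

Hop memory keeps the independence between past and future propagation that is assumed in [14]. Under every rule, a first round with $A_1=C$ reaches $t$ with probability $L_t(C)$. This is the live-edge description of a cascade [11].

### 2.2 Problem Definition

A *policy* π chooses each $A_i$, or stops, using private randomness and the outcomes of all earlier tries. Its final circle is $C_\pi=\bigcup_iA_i$, and its *value* is $\mathbb E\,a(C_\pi)$. This is the expected number of friends who see the message directly from $s$.

**PROBLEM 1 (ADAPTIVE δ-MCT).** *Given a network, a hop limit, a memory rule and thresholds $\tau_1,\dots,\tau_k\in(0,1)$, maximize the value of a policy that reaches each $t_j$ with probability at most $\tau_j$.*

Let ADAPT be the optimal value. A lottery is a policy with at most one round, and LOT is the optimal value among lotteries. LOT is at least the optimum of the original MCT problem. The thresholds constrain a lottery on average over its choice of circle, and an individual outcome may exceed them.

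Write $\Gamma_{\rm no}(\delta,\tau)$, $\Gamma_{\rm hop}(\delta,\tau)$ and $\Gamma_{\rm link}(\delta,\tau)$ for the supremum of ADAPT/LOT under the three rules. The supremum ranges over instances with hop limit δ, all thresholds at least τ, and $a(F)>0$.

**LEMMA 1.** *If $K\ge1$ and a random circle $C$ satisfies $\mathbb E L_{t_j}(C)\le K\tau_j$ for all $j$, then $\mathbb E\,a(C)\le K\cdot\mathrm{LOT}$. In particular, every gap is at most $1/\tau$.*

PROOF. Posting to $C$ with probability $1/K$, and otherwise to nobody, is a feasible lottery. For the second claim take $C=F$ and $K=1/\tau$. □

## 3. ADAPTIVE MCT WITH A HOP LIMIT

We first construct networks on which feedback helps. We then show that, under hop memory, no network does better as τ → 0.

### 3.1 Lower Bound

The construction is a chain of gatekeepers. The source pays once for the risk of the whole chain, and each gatekeeper who hears the message makes another group of friends safe to tell.

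**THEOREM 1.** *Let $\tau\in(0,1)$ and let $d$ be an integer with $2\le d\le\delta\le\infty$. Then both $\Gamma_{\rm hop}(\delta,\tau)$ and $\Gamma_{\rm link}(\delta,\tau)$ are at least*

$$1+(d-1)\bigl(1-\tau^{1/(d-1)}\bigr).$$

*This holds with one target, all $a_v=1$, and policies with two rounds.*

PROOF. Put $q=\tau^{1/(d-1)}$ and let $N$ be a large integer. Create users $c_2,\dots,c_d$, where $c_d=t$ is the target and has threshold τ. Give each link $(c_h,c_{h+1})$ probability $q$. The friends form $d$ groups.

- Group $F_1$ has $N$ friends. Each has a link to $c_2$ of probability $p$, where $(1-p)^N=1-q$.
- For $2\le h\le d$, group $F_h$ has $\lfloor N(q^{1-h}-q^{2-h})\rfloor$ friends. Each has a private path to $c_h$ made of $h-1$ links of probability 1.

All paths from $s$ to a given user have the same length, which is $h$ for $c_h$. Under either rule, therefore, each user tries her links at most once in the whole process.

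First, we show that every circle satisfies $|C|\le(N/\tau)L_t(C)$. Suppose the largest index of a group that meets $C$ is $h\ge2$. Then $L_t(C)=q^{d-h}$, and the group sizes telescope to give

$$|C|\le Nq^{1-h}=(N/\tau)\,q^{d-h}.$$

Otherwise $C$ consists of $m$ friends in $F_1$. By concavity in $m$,

$$L_t(C)=(1-(1-p)^m)\,q^{d-2}\ge(m/N)\,\tau .$$

Taking expectations over a feasible lottery gives $\mathrm{LOT}\le N$.

Next, consider the policy that tells $F_1$ and then tells every group $F_h$ whose $c_h$ was reached. The second round's copies stop at these users $c_h$. So $t$ is reached with probability $q^{d-1}=\tau$. Since $c_h$ is reached with probability $q^{h-1}$, the value is

$$N+\sum_{h=2}^dq^{h-1}|F_h|\ \ge\ N+(d-1)\bigl(N(1-q)-1\bigr).$$

Divide by $N$ and let $N\to\infty$. □

The gain does not come mainly from posting after the secret is out. If the policy stops whenever the first round reaches $t$, the ratio still tends to $d-1$ as τ → 0.

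### 3.2 Matching Upper Bound under Hop Memory

We turn a policy into a lottery by rehearsing it, as is done in stochastic probing [3, 9].

> **Algorithm 1: Rehearsal**
>
> **Input:** a network and a policy π.
> 1. Run π on a simulated copy of the network.
> 2. Post the real message once, to the resulting circle $C_\pi$.

This lottery has the same value as π, and it reaches $t$ with probability $\mathbb E L_t(C_\pi)$. The difficulty is that π may tell friends who are harmless in the simulated run and dangerous in the real one. We charge each dangerous path to a moment at which π itself was exposed to a final segment of that path.

Throughout this subsection, assume hop memory and $2\le\delta<\infty$, and fix π and a target $t$. For $0\le h<\delta$, *stage* $(i,h)$ is the moment just before step $h$ of round $i$. Its history includes $A_i$ and $S_{i,h}$. Let $\ell_{i,h}$ be the labels at that moment. Define the *deadlines*

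$$D_1=\delta-1,\qquad D_h=\delta\quad(h\ne1).$$

The earlier deadline at $h=1$ is what gives the factor δ rather than δ + 1.

If $t$ has already been reached at stage $(i,h)$, the stage has no routes. Otherwise a *route* of the stage is a path $z_0,\dots,z_m=t$ with $m\ge1$ such that

$$z_0\in S_{i,h},\qquad h+m\le D_h,\qquad \ell_{i,h}(z_r)>h+r\quad(1\le r\le m).$$

When $h=0$ we also require $z_1\in A_i$. Let $\rho_{i,h}$ be the probability that an independent sample contains a route of the stage. It is a function of the history. For stages that never take place, set $\rho_{i,h}=0$.

**LEMMA 2.** *Let $B_{i,h}$ be the event that $t$ is unreached at stage $(i,h)$ and receives a copy with hop count at most $D_h$ in round $i$. Given the history at that stage, $B_{i,h}$ has probability $\rho_{i,h}$.*

PROOF. Assume that $t$ is unreached. The rest of the round tries each link at most once, with new coins, so we may read the outcomes from a sample ω.

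If $B_{i,h}$ occurs, trace the first copy received by $t$ back to $S_{i,h}$. This gives a path in ω with $z_r\in S_{i,h+r}$. Labels never increase, so $\ell_{i,h}(z_r)>h+r$ for $r\ge1$, and the path is a route.

Conversely, let ω contain a route. We show by induction that $z_r\in S_{i,g}$ for some $g$ with $h\le g\le h+r$. This holds for $r=0$. If it holds for $r-1$, then $z_{r-1}$ tries her links at a step between $h$ and $h+r-1<\delta$. So $z_r$ receives a copy with hop count at most $h+r$. Her label therefore falls from above $h+r$ to at most $h+r$ during the rest of the round, which proves the claim for $r$. The case $r=m$ gives $B_{i,h}$. □

**LEMMA 3.** *Consider a run of π that never reaches $t$. Every path $s=z_0,z_1,\dots,z_m=t$ with $z_1\in C_\pi$ and $m\le\delta$ has a final segment that is a route of some stage.*

PROOF. Let $\ell^*$ be the final labels, so that $\ell_{i,h}\ge\ell^*$ at every stage.

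*Case 1: $\ell^*(z_j)>j$ for all $j\ge2$.* Let $i$ be the round with $z_1\in A_i$. A friend can obtain label 1 only in the round in which she is chosen, so $\ell_{i,0}(z_1)>1$. The whole path is a route of stage $(i,0)$.

*Case 2: $\ell^*(z_j)\le j$ for some $j\ge2$.* Take the largest such $j$. We have $j<m$ because $\ell^*(t)=\infty$. Put $h=\ell^*(z_j)$. Then $1\le h\le j<\delta$, and $z_j\in S_{i,h}$ for some $i$. By the choice of $j$,

$$\ell_{i,h}(z_{j+r})\ge\ell^*(z_{j+r})>j+r\ge h+r\qquad(1\le r\le m-j).$$

Moreover $h+(m-j)\le\delta$. If $h=1$, then $j\ge2$ gives $h+(m-j)\le\delta-1$. Thus $z_j,\dots,z_m$ is a route of stage $(i,h)$. □

We now group the steps into $\delta-1$ *classes*. For δ ≥ 3, one class is $\{1,\delta-1\}$, and every other $h\in\{0,\dots,\delta-1\}$ forms a class by itself. For δ = 2, we always have $\rho_{i,1}=0$, and the only class is $\{0\}$. For a class $J$, put

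$$Z_J=\prod_{i=1}^n\prod_{h\in J}(1-\rho_{i,h}).$$

Let $\mathcal N$ be the event that π never reaches $t$.

**LEMMA 4.** *For each class $J$, we have $Z_J>0$ almost surely on $\mathcal N$, and $\mathbb E[\mathbf 1_{\mathcal N}/Z_J]\le1$. The ratio is taken to be 0 outside $\mathcal N$.*

PROOF. List the stages $(i,h)$ with $h\in J$ in time order. Each event $B_{i,h}$ is decided by the history at the next listed stage. This is clear when that stage lies in a later round. The only other case is $(i,1)$ followed by $(i,\delta-1)$. There it holds because $D_1=\delta-1$, and copies with hop count at most $\delta-1$ are delivered before step $\delta-1$.

Give stage $(i,h)$ the factor $(1-\mathbf 1_{B_{i,h}})/(1-\rho_{i,h})$, or 0 if $\rho_{i,h}=1$. By Lemma 2, each factor has conditional mean at most 1 given the history at its stage. That history determines all earlier factors, so the product has mean at most 1.

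On $\mathcal N$ no event $B_{i,h}$ occurs. Hence, almost surely on $\mathcal N$, no $\rho_{i,h}$ equals 1 and the product equals $1/Z_J$. □

To combine these lemmas we use Harris's inequality [10]. For decreasing events in a product of independent coins, the probability of the intersection is at least the product of the probabilities.

**THEOREM 2.** *Assume hop memory and $2\le\delta<\infty$. If π reaches $t$ with probability $x$, then*

$$\mathbb E L_t(C_\pi)\le1-(1-x)^\delta .$$

PROOF. Fix a run in $\mathcal N$ and draw an independent sample ω. If ω contains no route of any stage, then by Lemma 3 it contains none of the paths that define $L_t(C_\pi)$. For each stage, containing no route is a decreasing event of probability $1-\rho_{i,h}$. Applying Harris's inequality and then averaging over runs,

$$1-\mathbb E L_t(C_\pi)\ \ge\ \mathbb E\Bigl[\mathbf 1_{\mathcal N}\prod_JZ_J\Bigr].\tag{1}$$

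There are $\delta-1$ classes, so the right side of the identity

$$\mathbf 1_{\mathcal N}=\Bigl(\mathbf 1_{\mathcal N}\prod_JZ_J\Bigr)^{1/\delta}\prod_J\Bigl(\frac{\mathbf 1_{\mathcal N}}{Z_J}\Bigr)^{1/\delta}$$

has δ factors. Hölder's inequality and Lemma 4 give

$$1-x=\Pr[\mathcal N]\le\mathbb E\Bigl[\mathbf 1_{\mathcal N}\prod_JZ_J\Bigr]^{1/\delta}.$$

Together with (1), this proves the theorem. □

Theorems 1 and 2 yield our main result.

**THEOREM 3.** *For $2\le\delta<\infty$ and $\tau\in(0,1)$,*

$$1+(\delta-1)\bigl(1-\tau^{1/(\delta-1)}\bigr)\ \le\ \Gamma_{\rm hop}(\delta,\tau)\ \le\ \frac{1-(1-\tau)^\delta}{\tau}.$$

*In particular, $\sup_\tau\Gamma_{\rm hop}(\delta,\tau)=\delta$ and $\Gamma_{\rm hop}(2,\tau)=2-\tau$.*

PROOF. The lower bound is Theorem 1 with $d=\delta$. The claimed upper bound equals $K=\sum_{r=0}^{\delta-1}(1-\tau)^r$. For a feasible π and every $j$, Theorem 2 gives

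$$\mathbb E L_{t_j}(C_\pi)\le1-(1-\tau_j)^\delta=\tau_j\sum_{r=0}^{\delta-1}(1-\tau_j)^r\le K\tau_j.$$

Now apply Lemma 1. Both bounds are at most δ and tend to δ as τ → 0. Both equal 2 − τ when δ = 2. □

For example, at the threshold 0.1 used in the experiments of [14], the gap is 1.9 for two hops and lies between 2.36 and 2.71 for three.

### 3.3 The Other Memory Rules

**THEOREM 4.** *Let $\tau\in(0,1)$.*

*(a) $\Gamma_{\rm no}(\delta,\tau)=2-\tau$ for $2\le\delta\le\infty$.*

*(b) $\Gamma_{\rm link}(2,\tau)=2-\tau$.*

*(c) $\Gamma_{\rm link}(\delta,\tau)=1/\tau$ for $3\le\delta<\infty$.*

PROOF. (a) Fix π and $t$, and define $x$ and $\mathcal N$ as above. Given the past and $A_i$, round $i$ reaches $t$ with probability $L_t(A_i)$. Put $Z=\prod_i(1-L_t(A_i))$. The argument of Lemma 4, with one factor per round, gives $\mathbb E[\mathbf 1_{\mathcal N}/Z]\le1$. Harris's inequality gives $1-L_t(C_\pi)\ge Z$. By Cauchy–Schwarz,

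$$1-\mathbb E L_t(C_\pi)\ge\mathbb E[\mathbf 1_{\mathcal N}Z]\ge(1-x)^2.$$

Lemma 1 now gives the upper bound. For the lower bound, use the network of Theorem 1 with $d=2$. Its policy posts a second time only if $t$ has been reached, so the analysis needs no memory.

(b) With two hops, only the source and the friends chosen in the current round try their links. Each link is tried at most once, so link memory and hop memory coincide.

(c) The upper bound is Lemma 1. For the lower bound, take friends $u,v_1,\dots,v_N$, all with sharing probability 1. For each $i$, add:

- a link $(u,v_i)$ of probability 1;
- a link $(v_i,z_i)$ of probability $p=N^{-1/2}$, where $z_i$ is a new user;
- a private path from $z_i$ to the target $t$, made of $\delta-2$ links of probability 1.

The policy first tells $u$. Each $v_i$ is reached at hop $2<\delta$ and tries her link. The target is safe, because every path to it through $u$ has $\delta+1$ links. The policy then tells every $v_i$ whose link failed. It never reaches $t$, and its value is $1+(1-p)N$.

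A circle containing $m$ of the $v_i$ has leakage $1-(1-p)^m\ge(m/N)(1-(1-p)^N)$. With threshold τ, this gives

$$\mathrm{LOT}\le1+\frac{\tau N}{1-(1-p)^N}.$$

The resulting lower bound on the ratio tends to $1/\tau$ as $N\to\infty$. □

In (c), the source tests the links at no risk, using a copy that expires before it can reach the target.

## 4. GENERAL ADAPTIVE MCT

When δ is large, Theorem 3 says little more than Lemma 1. We now use a different lottery. For $y\in[0,1]^F$, let $C_\theta(y)=\{v:y_v\ge\theta\}$. The *threshold lottery* of $y$ draws θ uniformly from $(0,1]$ and posts to $C_\theta(y)$. It includes each friend $v$ with probability $y_v$.

### 4.1 A Bound Independent of the Hop Limit

**LEMMA 5.** *Assume either hop memory with any δ, or link memory with δ = ∞. Suppose that π reaches $t$ with probability $x$ and chooses each member of a fixed circle $C$ with probability at least $\theta\in(0,1]$. Then*

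$$L_t(C)\le(2+\ln n)\,x/\theta .$$

PROOF. Run π repeatedly, each time from scratch and with independent coins, until every member of $C$ has been chosen in some run. Let $M$ be the number of runs. A union bound gives

$$\mathbb E M\le\sum_{m\ge0}\min\{1,ne^{-\theta m}\}\le1+\frac{1+\ln n}{\theta}\le\frac{2+\ln n}{\theta}.$$

Whether run $m$ takes place depends only on the earlier runs. So some run reaches $t$ with probability at most $x\,\mathbb E M$. It remains to show that this probability is at least $L_t(C)$. We do so by assembling a one-round cascade from the coins of these runs.

Consider hop memory first, and put the tries of all $M$ runs in time order. For $v\in C$, let $\xi(v)$ be the outcome of the first try of $(s,v)$. For $u\ne s$ and $1\le h<\delta$, let $\xi(u,h)$ be the set of links that succeed the first time $u$ tries her links at a step at most $h$. If this never happens, draw $\xi(u,h)$ independently from the law of $u$'s successful links.

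For any fixed assignment $u\mapsto h(u)$, the variables $\xi(v)$ and $\xi(u,h(u))$ are independent and have their original laws. To see this, prescribe a value of positive probability for each variable. The variables use different coins, and we know before a toss whether it defines one of them. Whenever one is defined, multiply a running product by the indicator that it has its prescribed value, divided by the probability of that value. This product is a bounded martingale with mean 1. Including the independently drawn variables at the end keeps the mean equal to 1, which is the required product formula.

Now let $U_1=\{v\in C:\xi(v)\text{ succeeds}\}$. For $h<\delta$, let $U_{h+1}$ consist of the users outside $U_1\cup\dots\cup U_h$ that are heads of links in $\xi(u,h)$ for some $u\in U_h$. The event that these sets equal given disjoint sets $Q_1,Q_2,\dots$ involves only the fixed assignment $h(u)=h$ for $u\in Q_h$. It therefore has the same probability as in a single round with circle $C$. Thus

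$$\Pr\Bigl[t\in\bigcup_hU_h\Bigr]=L_t(C).$$

We claim that every $u\in U_h$ receives a copy with hop count at most $h$ in some run. This is clear for $h=1$. If it holds for $u\in U_h$ with $h<\delta$, then $u$ tries her links at a step at most $h$ in that run. Hence $\xi(u,h)$ records actual tries, and its heads receive copies with hop count at most $h+1$. This proves the claim. So $t\in\bigcup_hU_h$ implies that some run reaches $t$.

For link memory with δ = ∞, let $\xi(u,h)$ record, for every $h$, the very first time $u$ tries her links. These tries use new coins, so the independence argument is unchanged. Every reached user tries her links, so the same induction shows that every member of $\bigcup_hU_h$ is reached in some run. □

**THEOREM 5.** *Assume either hop memory with any δ, or link memory with δ = ∞. Every instance with $n$ friends and thresholds at least τ satisfies*

$$\mathrm{ADAPT}\le(2+\ln n)\bigl(1+\ln(1/\tau)\bigr)\,\mathrm{LOT}.$$

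*On the other hand, $\Gamma_{\rm hop}(\infty,\tau)$ and $\Gamma_{\rm link}(\infty,\tau)$ are at least $1+\ln(1/\tau)$.*

PROOF. For a feasible π, put $y_v=\Pr[v\in C_\pi]$. The threshold lottery of $y$ has the same value as π. By Lemma 5, its leakage to $t_j$ is at most

$$(2+\ln n)\int_0^1\min\{1,\tau_j/\theta\}\,d\theta=(2+\ln n)\,\tau_j\bigl(1+\ln(1/\tau_j)\bigr).$$

Lemma 1 gives the upper bound. For the lower bound, let $d\to\infty$ in Theorem 1. □

### 4.2 Computing a Lottery

A good lottery can be found without knowing a good policy. The method combines the Lovász extension [13] with reverse sampling [2].

Let $R_j(\omega)$ be the set of friends $v$ for which ω contains a path $s,v,\dots,t_j$ with at most δ links. It can be computed by breadth-first search backwards from $t_j$. The threshold lottery of $y$ has leakage

$$\Lambda_j(y)=\int_0^1L_{t_j}(C_\theta(y))\,d\theta=\mathbb E\max_{v\in R_j(\omega)}y_v,$$

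where an empty maximum is 0. Any lottery with inclusion probabilities $y$ meets $R_j(\omega)$ with probability at least $\max_{v\in R_j(\omega)}y_v$. So the threshold lottery is the safest one for all targets at once, and

$$\mathrm{LOT}=\max\Bigl\{\sum_va_vy_v:\ y\in[0,1]^F,\ \Lambda_j(y)\le\tau_j\text{ for all }j\Bigr\}.\tag{2}$$

> **Algorithm 2: Threshold Lottery**
>
> **Input:** an instance with $\tau=\min_j\tau_j$, an error $\varepsilon\in(0,1)$ and a failure probability $\eta\in(0,1)$.
> 1. Set $\gamma=\varepsilon/4$ and $m=\lceil3\ln(2^{n+1}k/\eta)/(\gamma^2\tau)\rceil$. Draw samples $\omega_1,\dots,\omega_m$.
> 2. Maximize $\sum_va_vy_v$ over $y\in[0,1]^F$ and $w\ge0$, subject to $w_{jr}\ge y_v$ for all $j,r$ and $v\in R_j(\omega_r)$, and $\frac1m\sum_rw_{jr}\le(1-2\gamma)\tau_j$ for all $j$.
> 3. Return the threshold lottery of $y$.

**THEOREM 6.** *Algorithm 2 runs in time polynomial in the input size, $1/\varepsilon$, $1/\tau$ and $\ln(1/\eta)$. With probability at least $1-\eta$, it returns a feasible lottery of value at least $(1-\varepsilon)\mathrm{LOT}$. Under hop memory with finite δ, this value is at least $(1-\varepsilon)\mathrm{ADAPT}/\delta$.*

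PROOF. The linear program has $O(nkm)$ constraints, which gives the running time.

Let $\tilde L_j$ and $\tilde\Lambda_j$ be the empirical versions of $L_{t_j}$ and $\Lambda_j$. We use the Chernoff bound $\Pr[|X-\mu|\ge\gamma\mu^*]\le2e^{-\gamma^2\mu^*/3}$, valid for a binomial $X$ with mean $\mu\le\mu^*$. Take $\mu^*=m(L_{t_j}(C)+\tau_j)$ and a union bound over the $2^nk$ pairs $(C,j)$. With probability at least $1-\eta$, every pair satisfies

$$|\tilde L_j(C)-L_{t_j}(C)|\le\gamma\,(L_{t_j}(C)+\tau_j).$$

Integrating over θ gives $|\tilde\Lambda_j(y)-\Lambda_j(y)|\le\gamma(\Lambda_j(y)+\tau_j)$ for all $y$.

The returned $y$ has $\tilde\Lambda_j(y)\le(1-2\gamma)\tau_j$. Hence $(1-\gamma)\Lambda_j(y)\le(1-\gamma)\tau_j$, and the lottery is feasible.

An optimizer $y^*$ of (2) has $\tilde\Lambda_j(y^*)\le(1+2\gamma)\tau_j$. Since $\tilde\Lambda_j$ is positively homogeneous, $\frac{1-2\gamma}{1+2\gamma}y^*$ is feasible in step 2. Its value is at least $(1-\varepsilon)\mathrm{LOT}$. The last claim follows from Theorem 3. □

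## 5. RELATED WORK

The MCT problem is due to Shen et al. [14] and was studied further by Dinh, Shen and Thai [6]. In both papers the circle is chosen before the message is posted. We know of no earlier analysis of feedback for this problem. Becker et al. [1] use random seed sets for a different purpose, fairness in influence maximization.

Adaptivity gaps are well studied when the goal is to *increase* coverage. For monotone submodular stochastic probing, Gupta, Nagarajan and Singla [9] proved a constant gap, and Bradac, Singla and Zuzic [3] showed that it is 2. Algorithm 1 is their device of following a random branch of the policy, and Theorem 4(a) is close to their setting of independent items.

For influence maximization with full feedback, Chen and Peng [4] bounded the gap on special graphs and used a directed line for a lower bound. De Azevedo and Hennebelle [5] recently proved an upper bound of $O(\log|V|/\log\log|V|)$ on general directed graphs. Their proof repeats batches and ends with a union bound, as does our estimate of $M$ in Lemma 5.

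These results show that a static choice spreads almost as far as an adaptive one. MCT needs the opposite comparison: a static choice with the same audience must not reach any target much more often. Theorem 2 and Lemma 5 provide it.

Lemma 5 is related to an inequality conjectured by Kozma and Nitzan [12] and proved in 2026 with AI systems (see the expositions [7, 8]). For percolation on a finite undirected graph, it states that

$$\Pr[u\leftrightarrow t]\ge\Pr[C\leftrightarrow t]\,\min_{v\in C}\Pr[u\leftrightarrow v].$$

That inequality has no logarithmic loss, but it concerns a fixed source, undirected links and unlimited hops. Our proofs do not use it.

## 6. CONCLUSION

We studied how much a poster gains by watching a message spread before enlarging the circle of trust. For a finite hop limit δ ≥ 3, the worst-case gain as the thresholds tend to zero is 2 with no memory, exactly δ with hop memory, and unbounded with link memory. Under hop memory, two rounds already approach the full gain. Computing a lottery by linear programming recovers nearly a 1/δ fraction of the adaptive optimum.

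Two questions remain open. We have not determined $\Gamma_{\rm hop}(\delta,\tau)$ exactly for fixed τ and δ ≥ 3. We also do not know whether the factor $2+\ln n$ in Lemma 5 can be replaced by a constant. If it can, the gap without a hop limit is $\Theta(1+\log(1/\tau))$ under both hop and link memory.

## 7. REFERENCES

[1] R. Becker, G. D'Angelo, S. Ghobadi, and H. Gilbert. Fairness in influence maximization through randomization. *Journal of Artificial Intelligence Research*, 73:1251–1283, 2022.

[2] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *Proceedings of SODA*, 2014.

[3] D. Bradac, S. Singla, and G. Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. In *Proceedings of APPROX/RANDOM*, 2019.

[4] W. Chen and B. Peng. On adaptivity gaps of influence maximization under the independent cascade model with full adoption feedback. In *Proceedings of ISAAC*, 2019.

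[5] G. de Azevedo and U. Hennebelle. Adaptivity gaps for influence maximization: Percolation and depletion. arXiv:2611.39973, 2026.

[6] T. N. Dinh, Y. Shen, and M. T. Thai. The walls have ears: Optimize sharing for visibility and privacy in online social networks. In *Proceedings of CIKM*, 2012.

[7] J.-B. Gouéré. On the proof of the Kozma–Nitzan conjecture. arXiv:2610.30063, 2026.

[8] J. Jorritsma. Exploration-based proof of the Kozma–Nitzan inequality. arXiv:2612.12949, 2026.

[9] A. Gupta, V. Nagarajan, and S. Singla. Adaptivity gaps for stochastic probing: Submodular and XOS functions. In *Proceedings of SODA*, 2017.

[10] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

[11] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *Proceedings of KDD*, 2003.

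[12] G. Kozma and S. Nitzan. A reduction of the θ(p_c) = 0 problem to a conjectured inequality. arXiv:2401.12397, 2024.

[13] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[14] Y. Shen, Y.-S. Syu, D. T. Nguyen, and M. T. Thai. Maximizing circle of trust in online social networks. In *Proceedings of HT*, 2012.
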